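# Inclusion and Equivalence in Linear Non-Gaussian Latent-Variable Cyclic Causal Models: Characterization, Complexity, and Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Albrecht, Spirtes and Zhang (2026) gave a criterion for two linear non-Gaussian causal models, with arbitrary latent variables and cycles, to be equivalent. We extend their theorem from equivalence to *inclusion*: we characterize when one graph can generate a faithful distribution of another. As a consequence, equivalence already follows from a single shared faithful distribution and one inequality between integers computed by maximum flows. We also determine the complexity of both problems. Equivalence is graph-isomorphism-complete, even for acyclic graphs with three observed variables, and inclusion is NP-complete, even with one latent variable. Finally, we settle the inclusion form of Meek's conjecture for these models. It holds with at most two latent variables and fails for every larger number, even without cycles. Allowing one vertex to be rewired at a time restores a complete local search.

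## 1 Introduction

Causal discovery compares graphs through the distributions they can produce. Two relations govern this comparison. *Equivalence* describes the ambiguity that data cannot remove. *Inclusion* describes which graphs fit the data at all, and hence the space in which a search has to move.

For fully observed acyclic graphs, both relations are understood. Markov equivalence has a local criterion (Verma and Pearl, 1991). Inclusion is the subject of the conjecture of Meek (1997), proved by Chickering (2002): a graph that fits a faithful distribution can be reduced to the true graph by edge deletions and moves within equivalence classes, without ever losing the fit. This theorem underlies greedy equivalence search.

With latent variables, linear non-Gaussian (LiNG) models are a natural setting, because overcomplete independent component analysis (OICA) identifies their mixing matrices. Lacerda et al. (2008) treated cycles without latents. Adams et al. (2021) studied when an acyclic latent structure is uniquely identifiable. Dai et al. (2026) then removed all structural assumptions. Their Theorem 2 characterizes equivalence through families of bipartite matchings, and their Theorem 3 connects equivalent graphs by local moves.

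These two theorems concern a single equivalence class. They do not say which other graphs fit the data, or whether a search that starts elsewhere can reach the true class. Their criterion also involves an unknown permutation and families of exponential size. We therefore ask: **1)** When does one model include another? **2)** How hard are equivalence and inclusion to decide? **3)** Can every graph that fits be simplified locally to the true one?

Our contributions are as follows:

1. We characterize inclusion, allowing arbitrary latent structure and cycles (Theorem 1). The obvious candidate, replacing rank equalities by inequalities, is false (Example 2).
2. We strengthen the equivalence theorem: one faithful distribution and one numerical inequality suffice. In particular, the sparsest irreducible graphs that fit a faithful distribution are equivalent to the truth (Theorems 2 and 3).
3. We show that equivalence is graph-isomorphism-complete and inclusion is NP-complete (Theorem 4).
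4. We prove that Meek's conjecture holds exactly up to two latent variables, and give a replacement that holds for any number (Theorems 5 and 6).

Our tools come from the classical theory of transversal matroids. Appendix B.2 separates what we take from it from what is new. Proofs are in Appendix A.

## 2 Problem Setup

We fix the model in §2.1 and define the two relations in §2.2.

### 2.1 Preliminaries for Linear Non-Gaussian Models

**Notations on graphs.** Digraphs may have cycles but have no self-loops. The vertices of a digraph $G$ are partitioned as $V=L\cup X$ into latent and observed ones, with $n=|V|$, $\ell=|L|$ and $d=|X|$. Digraphs under comparison share the same $X$. The *fan* of a vertex is
$$S_G(v)=\{v\}\cup \operatorname{ch}_G(v).$$

**Notations on matrices.** We write $a_v$ for column $v$ of $A$, and $\langle Y\rangle$ for the span of the columns indexed by $Y$. We put
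$$\ker_A(Y)=\{g: Ag=0,\ \operatorname{supp}g\subseteq Y\}.$$
The $X\times V$ matrix $J$ has columns $j_x=e_x$ for $x\in X$ and $j_l=0$ for $l\in L$. *Generic* means outside the zero set of a nonzero polynomial.

**LiNG models.** Let $\mathcal M(G)$ be the space of real $V\times V$ matrices $M$ whose column $m_v$ is supported in $S_G(v)$. An invertible $M$ has *mixing matrix* $A(M)=JM^{-1}$, the unique solution of
$$AM=J. \tag{1}$$
Call $M$ *regular* if it is invertible and has no zero on its diagonal. Regular matrices are the row rescalings of the usual matrices $I-B$ of the structural equations.

We say that $G$ *realizes* $A$ if $A=A(M)$ for a regular $M\in\mathcal M(G)$. It then *generates* the law of $AE$ for every *noise* $E$, meaning a vector of independent, non-constant, non-Gaussian variables. These laws form the set $\mathcal P(G,X)$ of Dai et al. (2026).

**Path ranks and faithfulness.** The path rank $\rho_G(Z,Y)$ is the largest number of vertex-disjoint directed paths from $Y$ to $Z$. We abbreviate $\rho_G(Y)=\rho_G(X,Y)$. For $Z\subseteq X$ and invertible $M\in\mathcal M(G)$,
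$$\operatorname{rank}A(M)_{Z,Y}\le\rho_G(Z,Y),\quad\text{with equality for generic }M \tag{2}$$
(Talaska, 2012; Dai et al., 2026, Lemma 2). We call $M$ *faithful* if equality holds for all $Y$ whenever $|X\setminus Z|\le1$. This is Assumption 1 of Dai et al. If $M$ is regular and faithful, we call $A(M)$ and every law of $A(M)E$ *faithful to $G$*.

**Irreducibility.** We call $G$ *irreducible* if every nonempty set of latents has at least two children outside itself. This is the graphical condition in Proposition 1 of Dai et al., whose equivalence theorem also concerns irreducible models.

### 2.2 Inclusion and Equivalence: Setting Aside Exceptional Weights

Dai et al. define equivalence by the equality $\mathcal P(G,X)=\mathcal P(H,X)$, but argue with generic weights. The distinction matters, because their criterion does not imply the literal equality.

**Example 1 (Exceptional weights).** Let $G$ be the fully observed cycle $1\to2\to3\to1$ and let $H$ be its reversal. The pair satisfies their criterion. In $G$, give a nonzero weight only to $1\to2$, so that $M$ is triangular. By ICA identifiability, any matrix producing the same distribution is obtained from $M$ by permuting and rescaling rows. Only the identity permutation keeps the diagonal nonzero. The edge $1\to2$ is therefore needed, and $H$ does not have it.

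We make the generic reading explicit. Theorem 3 shows that their criterion is correct under it.

**Definition 1 (Inclusion and equivalence).** We write $G\preceq H$ if, for generic $M\in\mathcal M(G)$ and every noise $E$, the digraph $H$ generates the law of $A(M)E$. We write $G\sim H$ if $G\preceq H$ and $H\preceq G$.

## 3 Developing Graphical Tools for Comparing Models

We first pass from distributions to matrices (§3.1). We then describe all linear relations in a faithful mixing matrix (§3.2), and introduce notation that absorbs permutations of the noises (§3.3).

### 3.1 From Distributions to Labelled Columns

A *labelling* is a map $\pi:V(H)\to V(G)\cup\{0\}$ whose image contains $V(G)$. The matrix $A^\pi$ has column $a_{\pi(u)}$ in position $u$, where $a_0=0$. For a set $Y$, we let $\pi Y$ be its image with $0$ removed. If the digraphs have equally many vertices, a labelling is a bijection.

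**Lemma 1 (Fitting via labelled columns).** *Let $G$ be irreducible and let $A$ be faithful to $G$.*

1. *If $H$ generates the law of $AE$ for some noise $E$, then $H$ realizes $A^\pi$ for some labelling $\pi$.*
2. *If $H$ realizes $A^\pi$, then $H$ generates the law of $AE$ for some noise $E$. If moreover $|V(H)|=|V(G)|$, this holds for every noise, and $H$ is irreducible.*

### 3.2 Closed Fans

**Definition 2 (Closed fans and essential size).** The *closure* of $Y\subseteq V$ is
$$\operatorname{cl}_G(Y)=\{v:\rho_G(Y\cup\{v\})=\rho_G(Y)\},$$
and $Y$ is *closed* if it equals its closure. The *closed fan* of $v$ is $T_G(v)=\operatorname{cl}_G(S_G(v))$. We let $\bar G$ be the digraph whose fans are the sets $T_G(v)$. The *essential size* of $G$ is
$$\delta(G)=\sum_{v\in V}\rho_G(S_G(v))-d .$$

All of these are computed by $O(n^2)$ maximum flows. For faithful $A$, the closure of $Y$ indexes the columns that lie in $\langle Y\rangle$.

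**Lemma 2 (Fans account for all relations).** *Let $M\in\mathcal M(G)$ be faithful, let $A=A(M)$, and let $F$ be closed.*

1. *The vectors $m_l$ with $l\in L$ and $T_G(l)\subseteq F$ form a basis of $\ker_A(F)$. In particular, their number is $|F|-\rho_G(F)$.*
2. *For $x\in X$, we have $e_x\in\langle F\rangle$ if and only if $T_G(x)\subseteq F$.*
3. *We have $\rho_{\bar G}(Z,Y)=\rho_G(Z,Y)$ for all $Z\subseteq X$ and $Y\subseteq V$.*

### 3.3 Patterns

A *pattern* is a family $S=(S_v)_{v\in V}$ of subsets of $V$ that supports an invertible matrix, column $v$ being supported in $S_v$. We define $\rho_S(Z,Y)$ as the generic rank of $A(M)_{Z,Y}$ over such matrices, and define closure and $\delta(S)$ as before. Both $\rho_S$ and $\delta(S)$ are monotone in $S$, and reordering the latent sets changes neither.

A permutation $\tau$ with $\tau(v)\in S_v$ for all $v$ gives *a digraph of $S$*, with fans $\tau^{-1}S_v$. Its path ranks are $\rho_S(Z,\tau Y)$. Changing $\tau$ amounts to the cycle reversals of Lacerda et al. (2008).

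We say that $S$ *fits* $A$ if it supports an invertible $N$ with $AN=J$. A nonzero term of $\det N$ then supplies a $\tau$ whose digraph realizes $A^\tau$.

## 4 The Characterization of Inclusion and Equivalence

We begin with the one-sided question. The digraph $H$ below may be reducible and may have any number of latents.

**Theorem 1 (Criterion for inclusion).** *Let $G$ be irreducible and let $H$ be any digraph. The following are equivalent.*

*(a) $H$ generates at least one distribution faithful to $G$.*

*(b) For some labelling $\pi$, the digraph $H$ realizes $A(M)^\pi$ for generic $M\in\mathcal M(G)$.*

*(c) Some labelling $\pi$ satisfies three conditions:*

- **(C1)** *$S_G(x)\subseteq\operatorname{cl}_G(\pi S_H(x))$ for every $x\in X$.*
- **(C2)** *$\rho_G(X\setminus\{u\},\pi S_H(u))=\rho_G(X\setminus\{u\},\pi\operatorname{ch}_H(u))$ for every $u\in V(H)$.*
- **(C3)** *For generic $M\in\mathcal M(G)$ and every set $I$ of latents of $H$,*
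$$\dim\sum_{l\in I}\ker_{A(M)^\pi}(S_H(l))\ \ge\ |I| .$$

*If $|V(H)|=|V(G)|$, these statements are also equivalent to $G\preceq H$.*

The conditions describe the solutions $N\in\mathcal M(H)$ of $A^\pi N=J$. Condition (C1) says that one exists, (C2) that its diagonal can be nonzero, and (C3) that it can be invertible. The first two are max-flow conditions. So is the third if $H$ has at most two latents, but in general it is linear-algebraic (Appendix B.1).

A graph that fits must dominate the true graph vertex by vertex.

**Theorem 2 (Domination and sparsity).** *Let $G$ be irreducible and let $p$ be a distribution faithful to $G$. If $H$ generates $p$, there is an injection $\sigma:V(G)\to V(H)$ fixing $X$ pointwise such that*
$$\rho_G(S_G(v))\le\rho_H(S_H(\sigma v))\quad\text{for all }v .$$
*Hence $\delta(G)\le\delta(H)$. Moreover, $\delta(H)$ is at most the number of edges of $H$, and $\delta(G)$ is exactly the least number of edges of a digraph generating $p$.*

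The case of equality gives the strengthened equivalence theorem. Following Dai et al., let $\operatorname{bases}_G(Y)$ be the family of sets of distinct representatives of the fans $(S_G(v))_{v\in Y}$.

**Theorem 3 (Equivalence from a single distribution).** *For irreducible $G$ and $H$, the following are equivalent.*

*(a) $G\sim H$.*

*(b) $H$ generates at least one distribution faithful to $G$, and $\delta(H)\le\delta(G)$.*

*(c) There are bijections $\pi:V(H)\to V(G)$ and $\sigma:V(G)\to V(H)$, with $\sigma$ fixing $X$ pointwise, such that $T_G(v)=\pi T_H(\sigma v)$ for all $v$.*

*(d) The digraphs have equally many latents and, with both latent sets denoted by $L$, some permutation $\pi$ satisfies $\operatorname{bases}_G(Y)=\pi(\operatorname{bases}_H(Y))$ for $Y=L$ and for each $Y=L\cup\{x\}$, $x\in X$.*

The equivalence of (a) and (d) is Theorem 2 of Dai et al. Condition (c) replaces their families by $n$ sets. Condition (b) is one-sided and assumes nothing about the number of latents of $H$. With Theorem 2, it shows that every irreducible digraph that generates $p$ with the fewest edges is equivalent to $G$.

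Since equal path ranks characterize equivalence, one might expect rank inequalities to characterize inclusion. They do not.

**Example 2 (Rank inequalities do not imply inclusion).** Take four observed sinks and latents $u_1,\dots,u_4,v_1,\dots,v_4$.

- In $H$, each $u_i$ points to all of $X$, and $v_i$ points to the $u_j$ with $j\ne i$.
- In $G$, the vertices $u_1,u_2$ and all $v_i$ point to all of $X$, while $u_3$ and $u_4$ each point to $u_1,u_2$.

A closed set of $H$ other than $V$ contains no fan of a $u_i$ and at most one fan of a $v_i$. By Lemma 2, $\rho_H(Y)=\min(|Y|,4)$ except on the four sets $S_H(v_i)$, which have rank 3. These sets have rank at most 3 in $G$ too. When $X$ consists of sinks,
$$\rho(Z,Y)=\rho\big(Y\cup(X\setminus Z)\big)-|X\setminus Z|. \tag{3}$$
Hence $\rho_G(Z,Y)\le\rho_H(Z,Y)$ for all $Z\subseteq X$ and all $Y$. Yet $\delta(G)=\delta(H)=28$, and the models are not equivalent, since only $G$ has a closed fan of rank 2. By Theorem 3, $H$ generates no distribution faithful to $G$.

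Theorems 1 and 3 both involve a search for $\pi$. The next result determines its cost.

**Theorem 4 (Complexity).** *Consider irreducible digraphs on a common vertex set.*

1. *Deciding $G\sim H$ is polynomial-time equivalent to graph isomorphism, even for acyclic digraphs with three observed variables. It can be done in time $\ell!\,n^{O(1)}$.*
2. *Deciding $G\preceq H$ is NP-complete, even when $\ell=1$.*

Equivalence is thus decidable in quasipolynomial time (Babai, 2016). A polynomial-time criterion, such as the one for fully observed acyclic graphs, exists if and only if graph isomorphism is in P.

## 5 Search and Learning

In this section, $G$ is irreducible, $p$ is faithful to $G$, and all digraphs have vertex set $V(G)$. The number of vertices is supplied by OICA.

**Deleting edges.** Suppose $H$ generates $p$. A *backward step* replaces $H$ by an equivalent $H'$ and deletes an edge $f$, so that $H'-f$ still generates $p$ and $\delta(H'-f)<\delta(H)$. The analogue of Meek's conjecture asserts that such steps lead to the class of $G$.

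**Theorem 5 (Meek's conjecture holds exactly up to two latents).**

1. *If $\ell\le2$, every $H$ that generates $p$ and is not equivalent to $G$ admits a backward step. Hence every maximal sequence of backward steps ends in the class of $G$.*
2. *For every $\ell\ge3$, there are irreducible acyclic $G$ and $H$ with $\ell$ latents, with $G\preceq H$ and $G\not\sim H$, such that no $H'-f$ with $H'\sim H$ generates any distribution faithful to $G$. Nor can $H$ be reached from $G$ by edge additions and moves within equivalence classes.*

For $\ell=3$, the pair has latents $q,c_1,c_2$, an observed source $y$, and observed sinks $s_1,s_2,z,r_1,r_2$:

| Vertex | Children in $G$ | Children in $H$ |
|---|---|---|
| $y$ | $q$ | $q$ |
| $q$ | $s_1,s_2$ | $c_1,c_2,r_1,r_2$ |
| $c_i$ | $q,z,r_i$ | $s_1,s_2,z,r_i$ |

Here $H$ rebuilds the column of $q$ from those of its true parents, by cancelling their effects on $z,r_1,r_2$.

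**Rewiring.** A larger move removes the obstruction. A *rewiring* replaces one fan by any set of smaller cardinality, and passes to a digraph of the resulting pattern. Put
$$k=\max_v\rho_G(S_G(v)),$$
which is at most the maximum out-degree of $G$ plus one.

**Theorem 6 (Rewiring has no spurious local optima).** *If $H$ generates $p$ and has more than $\delta(G)$ edges, then some rewiring of $H$, whose new set has at most $k+1$ elements, generates $p$. Hence every maximal sequence of rewirings that preserve $p$ ends at a sparsest digraph in the class of $G$.*

**Algorithm.** Lemma 2 also gives a direct procedure. Its input is a mixing matrix faithful to $G$, with columns in any order and scale. For $j=1,2,\dots$, go through the independent $j$-sets of columns. For each one, compute its closure $F$ and do the following.

1. Record $F$ as a latent closed fan $|F|-j-c$ times, where $c$ counts the latent closed fans already recorded inside $F$.
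2. Set $T(x)=F$ for each unassigned $x\in X$ with $e_x\in\langle F\rangle$.

Stop once $n$ sets are recorded, and output a digraph of this pattern.

Step 1 is the recursion of Mason (1972), which the glvLiNG algorithm of Dai et al. runs over all closed sets. Stopping early makes the cost polynomial for bounded out-degree.

**Proposition 1 (Learning from ranks).** *The procedure returns a digraph equivalent to $G$ using $O(n^{k+1})$ queries for ranks of submatrices. For $k\ge3$ and $n\ge2k$, every deterministic algorithm restricted to such queries needs at least $\binom{n-k}{k}$ of them in the worst case.*

## 6 Conclusion and Limitations

We extended the equivalence theory of LiNG models with latents and cycles to inclusion, determined the complexity of both relations, and located the point at which Meek's conjecture fails.

Our results concern exact distributions, and we do not address estimation from finite samples. Our notion of inclusion requires exact generation and is not transitive (Appendix B.1). Characterizing inclusion between the closures of two models remains open.

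# Appendix

## A Proofs of Main Results

Besides (2), we use four published results.

- **Menger (1927).** $\rho_G(Z,Y)$ is the least size of a vertex set meeting every directed path from $Y$ to $Z$, including paths of length zero.
- **Eriksson and Koivunen (2004).** Suppose $AE$ and $A'E'$ have the same law, where $E,E'$ are noises and neither matrix has a zero column or two proportional columns. Then $A$ and $A'$ agree up to permutation and rescaling of columns.
- **Cramér (1936).** If a sum of independent variables is Gaussian or constant, then each summand is Gaussian or constant.
- **Rado (1942).** Finitely many subspaces $K_i$ have linearly independent representatives if and only if $\dim\sum_{i\in I}K_i\ge|I|$ for every $I$.

We also use two consequences of (1). First, a square matrix $N$ with $AN=J$ is invertible if and only if its latent columns are independent, since $Nw=0$ forces $Jw=0$. Second, the latent columns of $M$ form a basis of the kernel of $A(M)$, so
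$$\operatorname{rank}A(M)_{X,Y}=|Y|-\ell+\operatorname{rank}M_{V\setminus Y,L}. \tag{4}$$

### A.1 Proofs of the Graphical Tools

For $Z\subseteq X$, define $Z$-closure as in Definition 2, using $\rho_G(Z,\cdot)$.

**Lemma 3 (Closed sets lie behind cuts).** *If $F$ is $Z$-closed, there is $C\subseteq F$ with $|C|=\rho_G(Z,F)$ such that every $v\in F\setminus C$ satisfies $v\notin Z$ and $S_G(v)\subseteq F$. If $A=A(M)$ has $\operatorname{rank}A_{Z,F}=|C|$, then the vectors $m_v$, $v\in F\setminus C$, span $\{g: A_{Z,V}\,g=0,\ \operatorname{supp}g\subseteq F\}$.*

*Proof.* Let $C$ be a minimum cut between $F$ and $Z$. Let $F'$ be the set of vertices all of whose paths to $Z$ meet $C$. Then $F'\supseteq F\cup C$ and $\rho_G(Z,F')\le|C|$, so $F'=F$.

A vertex $v\in F\setminus C$ is not in $Z$, since otherwise the path of length zero would avoid $C$. Its children lie in $F'$, since a path to $Z$ avoiding $C$ from a child would give one from $v$.

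The displayed space has dimension $|F|-|C|$. By (1), it contains the $|F|-|C|$ independent vectors $m_v$, $v\in F\setminus C$. ∎

*Proof of Lemma 2.* Since $F$ is closed, $S_G(v)\subseteq F$ is equivalent to $T_G(v)\subseteq F$.

Part 1. The listed vectors are independent and lie in $\ker_A(F)$. They span it by Lemma 3 with $Z=X$.

Part 2. If $T_G(x)\subseteq F$, then $e_x=Am_x\in\langle F\rangle$. Conversely, suppose $Ag=e_x$ with $g$ supported in $F$, and let $Z=X\setminus\{x\}$. A column lying in $\langle F\rangle$ modulo $e_x$ lies in $\langle F\rangle$, so $F$ is $Z$-closed by faithfulness. By Lemma 3, $g$ is a combination of vectors $m_v$ with $v\in L\cup\{x\}$ and $S_G(v)\subseteq F$. Since $Ag\neq0$, the vector $m_x$ occurs.

Part 3. Let $F$ be the $Z$-closure of $Y$ and take $C$ from Lemma 3. A relation among columns of a generic mixing matrix persists in the rows $Z$, so $F$ is also closed. Thus $T_G(v)\subseteq F$ for $v\in F\setminus C$. A path of $\bar G$ that starts in $F$ and avoids $C$ therefore stays in $F\setminus C$ and misses $Z$. Hence $\rho_{\bar G}(Z,Y)\le|C|=\rho_G(Z,Y)$. The reverse inequality holds because $G$ is a subgraph of $\bar G$. ∎

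*Proof of Lemma 1.* Suppose $A$ had a zero column or two proportional columns. Then some closed $F$ would satisfy $\rho_G(F)\le1$ and $|F|>\rho_G(F)$. The set $F\setminus C$ of Lemma 3 would be a nonempty set of latents with at most one outside child. So $A$ has no such columns.

Suppose $H$ realizes $A'$, and $A'E'$ has the law of $AE$. Drop the zero columns of $A'$ and merge proportional ones. By Cramér's theorem, the merged sources form a noise. The theorem of Eriksson and Koivunen then shows that $A'$ is a column rescaling of some $A^\pi$. Rescaling the rows of a regular matrix rescales the columns of its mixing matrix, so $H$ realizes $A^\pi$.

Conversely, $A^\pi E'=AE$, where $E_v=\sum_{\pi(u)=v}E'_u$ defines a noise. If the digraphs have equally many vertices, every noise arises in this way.

Finally, suppose a nonempty set $Y$ of latents of $H$ has no outside child, or only one, say $c$. Then $\rho_H(Y)=0$ or $\rho_H(Y\cup\{c\})\le1$. By (2), every mixing matrix of $H$ has a zero column or two proportional columns, and so is not a column permutation of $A$. ∎

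### A.2 Proof of the Criterion for Inclusion

*Proof of Theorem 1.* Fix a labelling $\pi$.

**Step 1.** *For faithful $M$ and $A=A(M)$, the digraph $H$ realizes $A^\pi$ if and only if (C1) and (C2) hold and the inequalities in (C3) hold at $M$.*

The solutions $N\in\mathcal M(H)$ of $A^\pi N=J$ form the product of the affine spaces
$$\mathcal N_u=\{g:\operatorname{supp}g\subseteq S_H(u),\ A^\pi g=j_u\}.$$
For latent $u$, this is $\ker_{A^\pi}(S_H(u))$. By Lemma 2(2), the spaces for observed vertices are all nonempty exactly when (C1) holds. Assume that it does.

By faithfulness, (C2) at $u$ says that $a_{\pi(u)}\in\langle\pi\operatorname{ch}_H(u)\rangle+\mathbb Rj_u$. This holds if some $g\in\mathcal N_u$ has $g(u)\neq0$. Conversely, it provides $h$ supported in $S_H(u)$ with $h(u)=1$ and $A^\pi h=cj_u$. If $g\in\mathcal N_u$ has $g(u)=0$, then $(1-c)g+h$ lies in $\mathcal N_u$ and has $u$-th coordinate 1. So (C2) says that no diagonal entry vanishes on all solutions.

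By Rado's theorem, the inequalities in (C3) say that the latent columns can be chosen independent, that is, that $\det N$ does not vanish on all solutions. Finitely many nonzero polynomials on an affine space are simultaneously nonzero somewhere. This proves Step 1.

**Step 2.** *Let $M_0\in\mathcal M(G)$ be invertible. Suppose that, for every latent $l$ of $H$, the columns $S_H(l)$ of $A(M_0)^\pi$ have rank $r_l:=\rho_G(\pi S_H(l))$. If the inequalities in (C3) hold at $M_0$, they hold generically.*

By Rado's theorem, choose independent vectors $g_l\in\ker_{A(M_0)^\pi}(S_H(l))$. For each $l$, fix an $r_l\times r_l$ submatrix of the columns $S_H(l)$ that is nonsingular at $M_0$.

As $M$ varies, keep fixed the coordinates of $g_l$ outside the columns of this submatrix. Solve for the others from its $r_l$ rows by Cramer's rule. This gives a rational function $g_l(M)$ with $g_l(M_0)=g_l$. Wherever the submatrix is nonsingular, the chosen rows span all rows of the block with columns $S_H(l)$, by (2). Hence $g_l(M)\in\ker_{A(M)^\pi}(S_H(l))$. These vectors are independent at $M_0$, and therefore generically.

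**Conclusion.** Lemma 1 and the two steps give (a)⇒(c). Step 1 gives (c)⇒(b). Lemma 1 gives (b)⇒(a), and also gives $G\preceq H$ from (b) when the vertex counts agree. Finally, $G\preceq H$ implies (a). ∎

The proof keeps the labelling fixed: if $H$ realizes $A(M_0)^\pi$ for one faithful $M_0$, it realizes $A(M)^\pi$ for generic $M$.

### A.3 Proofs of Domination and Equivalence

*Proof of Theorem 2.* Let $A=A(M)$ be the faithful mixing matrix of $p$. By Lemma 1, $A^\pi N=J$ for a labelling $\pi$ and a regular $N\in\mathcal M(H)$. Write $A^\pi=A\Phi$, where column $u$ of $\Phi$ is the unit vector of $\pi(u)$, or zero if $\pi(u)=0$. Then $\Phi$ has full row rank, and so does
$$R=M^{-1}\Phi N .$$
The rows of $R$ indexed by $X$ equal $A\Phi N=J$. With latents listed first, $R$ therefore has the form $\begin{pmatrix}R'&*\\0&I\end{pmatrix}$, and $R'$ has full row rank. A nonzero term of a nonzero maximal minor of $R'$ gives an injection $\sigma$, fixing $X$, with $R_{v,\sigma v}\ne0$ for all $v$.

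Column $u$ of $\Phi N$ equals $\sum_vR_{v,u}m_v$. It is supported in $\pi S_H(u)$, and $A$ maps it to $j_u$. By Lemma 2(1) and (2), it is a combination of those $m_v$ whose closed fans lie in $\operatorname{cl}_G(\pi S_H(u))$; for observed $u$, subtract $m_u$ before applying part 1. Consequently,
$$T_G(v)\subseteq\operatorname{cl}_G(\pi S_H(\sigma v)). \tag{5}$$
Since $A$ is faithful to $G$ and $H$ realizes $A^\pi$, (2) gives
$$\rho_G(\pi Y)\le\rho_H(Y)\quad\text{for all }Y\subseteq V(H). \tag{6}$$
Combining these,
$$\rho_G(S_G(v))\le\rho_G(\pi S_H(\sigma v))\le\rho_H(S_H(\sigma v)). \tag{7}$$
Summing over $v$ gives $\delta(G)\le\delta(H)$.

A latent fan indexes dependent columns, by (1). So $\rho_H(S_H(l))\le|S_H(l)|-1$ for latent $l$, while $\rho_H(S_H(x))\le|S_H(x)|$ for observed $x$. Summing shows that $\delta(H)$ is at most the number of edges of $H$.

To attain the bound, we modify $M$ one column at a time. For each $v$, choose $Y_v\subseteq S_G(v)$ indexing a basis of $\langle S_G(v)\rangle$.

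- For observed $x$, replace $m_x$ by the solution of $Ag=e_x$ supported in $Y_x$.
- For latent $l$, the space $\ker_A(S_G(l))$ is spanned by vectors supported in sets $Y_l\cup\{u\}$. Since $m_l$ is outside the span of the other current latent columns, so is one of these vectors. Replace $m_l$ by it.

The result is an invertible $M^*$ with $AM^*=J$. It has at most $\delta(G)+n$ nonzero entries, and column $v$ has at most $\rho_G(S_G(v))+1$. A suitable digraph of its support pattern generates $p$ and has at most $\delta(G)$ edges. ∎

*Proof of Theorem 3.* **(a)⇒(b).** Apply Theorem 2 with the roles of $G$ and $H$ exchanged.

**(b)⇒(c).** Take $\pi$ and $\sigma$ from the preceding proof. Since $H$ is irreducible, all its fans have positive rank. So $\delta(H)\le\delta(G)$ forces $\sigma$, and hence $\pi$, to be a bijection between the vertex sets. It also forces equality throughout (7). The closed sets in (5) then have the same rank and are equal.

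In particular, $\pi S_H(\sigma v)\subseteq T_G(v)$ for all $v$. Monotonicity and Lemma 2(3) give $\rho_H(Y)\le\rho_{\bar G}(\pi Y)=\rho_G(\pi Y)$. Together with (6), this shows that $\pi$ preserves ranks and closures. Hence
$$\pi T_H(\sigma v)=\operatorname{cl}_G(\pi S_H(\sigma v))=T_G(v).$$

**(c)⇒(a).** By Lemma 2(3), a matrix faithful to $G$ is faithful to the irreducible digraph $\bar G$. By the observation closing §A.2, $G$ realizes the generic mixing matrices of $\bar G$. Likewise, $H$ realizes those of $\bar H$.

By (c), the spaces $\mathcal M(\bar G)$ and $\mathcal M(\bar H)$ differ only by permuting rows and latent columns. Thus, for generic $M\in\mathcal M(\bar G)$, the digraph $G$ realizes $A(M)$ and $H$ realizes $A(M)^\pi$. Both are faithful, by Lemma 2(3). So some distribution is faithful to both digraphs, and Theorem 1 gives $G\preceq H$ and $H\preceq G$.

**(c)⇔(d).** A set $W$ with $|W|=|Y|$ belongs to $\operatorname{bases}_G(Y)$ exactly when $\det M_{W,Y}$ is generically nonzero. By Jacobi's identity for complementary minors, this means that $\det(M^{-1})_{V\setminus Y,V\setminus W}$ is generically nonzero. The column bases of a matrix determine the ranks of all sets of columns. So (d) says that
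$$\rho_G(Z,\pi Y)=\rho_H(Z,Y)\quad\text{for all }Y\text{ and all }Z\subseteq X\text{ with }|X\setminus Z|\le1 . \tag{8}$$
Condition (c) implies (8) by Lemma 2(3).

Conversely, the ranks in (8) determine the closed fans. By Lemma 2(2), $T(x)$ is the least closed $F$ with $\rho(X\setminus\{x\},F)<\rho(F)$. By Lemma 2(1), the ranks determine how many latent closed fans lie inside each closed set. By induction over closed sets, they determine how many equal it. ∎

### A.4 Proofs of the Complexity Results

*Proof of Theorem 4(1).* Form a bipartite graph between two copies of $V$, joining $v$ on the right to $T_G(v)$ on the left. Give the left side one colour, the right-hand latents a second colour, and each right-hand observed vertex its own colour. Theorem 3(c) says that the coloured graphs of $G$ and $H$ are isomorphic, and coloured isomorphism reduces to ordinary isomorphism.

For a fixed $\sigma$, a suitable $\pi$ exists exactly when the two incidence matrices have the same multiset of rows. Trying every $\sigma$ takes time $\ell!\,n^{O(1)}$.

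For hardness, it suffices to compare simple graphs with equal numbers of vertices and edges and minimum degree at least two. The degree condition can be arranged by adding two universal vertices to each graph.

Given such a graph $\Gamma$, build $G_\Gamma$ with three observed sinks. Each vertex of $\Gamma$ becomes a latent pointing to all three sinks. Each edge $f=\{u,v\}$ becomes a latent pointing to $u$ and $v$. This digraph is acyclic and every latent has at least two children. Such a digraph is irreducible: in any set of latents, a topologically last one has all its children outside.

The columns $a_u$ are generic vectors of $\mathbb R^3$, and $a_f$ is generic in the plane of $a_u$ and $a_v$. That plane contains no other column. So the latent closed fans are $T(u)=V$ and $T(f)=\{f,u,v\}$.

If $G_\Gamma\sim G_{\Gamma'}$, the bijection of Theorem 3(c) matches these triples. The vertices of $\Gamma$ are exactly the elements lying in at least two triples, so it restricts to an isomorphism between $\Gamma'$ and $\Gamma$. The converse is immediate. ∎

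*Proof of Theorem 4(2).* **Membership.** A certificate consists of $\pi$, an invertible integer matrix $M_0$, and independent kernel vectors $g_l$ as in Step 2 of §A.2. Maximum flows and Gaussian elimination verify (C1), (C2) and the hypotheses of Step 2. A valid certificate therefore proves inclusion.

Conversely, suppose (C3) holds. Replace $A(M)$ by its multiple $J\operatorname{adj}(M)$, and choose generically nonsingular submatrices as in Step 2. Cramer's rule gives, generically, a basis of each kernel whose entries are integer polynomials of degree at most $n^2$.

By multilinearity, we can select one basis vector for each $l$ so that some $\ell\times\ell$ minor of the selected vectors is a nonzero polynomial. Its product with $\det M$ and the chosen subdeterminants has degree $O(n^3)$. This product is nonzero at some integer point with entries of size $O(n^3)$, which gives a certificate of polynomial length.

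**Hardness.** We reduce from the independent set problem. Let $\Gamma$ have vertex set $U$, let $2\le t\le|U|$, and fix $W\subseteq U$ with $|W|=t$. Take one latent $\lambda$ and $X=U\cup\{y_f:f\text{ an edge of }\Gamma\}$. Both digraphs contain all edges between distinct vertices of $U$.

- In $G$, the vertex $\lambda$ and every $y_f$ point to all of $W$.
- In $H$, the vertex $\lambda$ points to all of $U$, and $y_f$ points to $\lambda$ and to all of $U\setminus f$.

Both are irreducible. The generic mixing matrix of $G$ has a one-dimensional kernel, with support $C=W\cup\{\lambda\}$. So the columns $Y$ are dependent exactly when $C\subseteq Y$. Also, $\operatorname{cl}_G(Y)$ equals $Y\cup C$ if $|C\setminus Y|\le1$, and equals $Y$ otherwise.

Suppose $\pi$ satisfies (C1)–(C3). By (C3), $\pi^{-1}C\subseteq U\cup\{\lambda\}$. By (C1), the closure of $\pi S_H(y_f)$ contains $W$, and hence $C$. Thus $\pi S_H(y_f)$ misses at most one element of $C$. Since $S_H(y_f)$ omits both ends of $f$, they cannot both lie in $\pi^{-1}C$. So $U\cap\pi^{-1}C$ is an independent set of $\Gamma$ of size at least $t$.

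Conversely, let $\pi$ permute $U$, sending an independent set of size $t$ onto $W$, and fix the other vertices. Then each $\pi\operatorname{ch}_H(y_f)$ misses at most one element of $C$, so its closure contains $W$. This gives (C1) and (C2) at $y_f$.

For $u\in U$, we have $\pi S_H(u)=U=S_G(u)$, and the relation $Am_u=e_u$ generically involves every column in $U$. This gives (C1) and (C2) at $u$. Finally, $a_\lambda\in\langle U\rangle$ gives (C2) at $\lambda$ and (C3). Hence $G\preceq H$. ∎

### A.5 Proofs of the Search Results

*Proof of Theorem 5(1).* Let $A=A(M)$ be the faithful mixing matrix of $p$, and let $H$ realize $A^\pi$. Assume that $H$ admits no backward step. We show that $H\sim G$.

The pattern $S^0_v=\pi T_H(v)$ fits $A$. By Lemma 2(3), $\delta(S^0)=\delta(H)$ and each $S^0_v$ is closed for $S^0$.

**Claim.** *If a subpattern $S$ of $S^0$ fits $A$, then $\delta(S)=\delta(H)$ and each $S^0_v$ is closed for $S$.*

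Choose $\tau$ so that the digraph of $S$ realizes $A^\tau$, and use the same $\tau$ for all patterns between $S$ and $S^0$. Their digraphs generate $p$ and are irreducible. That of $S^0$ is equivalent to $H$ by Theorem 3(c). By Theorem 3(b), so is each of the others with the same essential size, since a digraph generates all distributions of its subgraphs.

Pass from $S^0$ to $S$ by deleting one element at a time. The first drop in $\delta$ would be a backward step, so none occurs. The digraphs of $S$ and $S^0$ are thus equivalent, and (8) gives $\sum_Y\rho_S(Y)=\sum_Y\rho_{S^0}(Y)$. Since $\rho_S(Y)\le\rho_{S^0}(Y)$ for every $Y$, the two functions agree. This proves the claim.

**Latent columns.** Let $N$ be invertible, supported in $S^0$, with $AN=J$. We show that, after reordering the latent columns of $M$,
$$\operatorname{supp}m_l\subseteq S^0_l\quad\text{for all }l\in L. \tag{9}$$
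For $\ell\le1$ this is clear, since the kernel of $A$ has dimension $\ell$.

For $\ell=2$, let $g_1,g_2$ be the latent columns of $N$, and let $U$ be the union of the supports of all kernel vectors. Suppose $g_1$ is proportional to neither $m_1$ nor $m_2$. By Lemma 2(1), the closure of $\operatorname{supp}g_1$ contains $U$, so
$$\rho_G(\operatorname{supp}g_1)=\rho_G(U)=|U|-2 .$$
The columns indexed by $\operatorname{supp}g_1$ are dependent, so this set misses at most one element $u$ of $U$.

If it misses $u$, then $g_2(u)\ne0$. In a generic matrix with the support pattern of $N$, the second latent column is then a relation supported in $U$ that involves $u$. So $u$ lies in the closure of $U\setminus\{u\}$ for that pattern, and the claim gives $u\in S^0_1$. In either case $U\subseteq S^0_1$.

The same argument applies to $g_2$. Each $g_i$ is therefore proportional to some $m_j$, or satisfies $U\subseteq S^0_i$. As $g_1$ and $g_2$ are independent, (9) follows.

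**Observed columns.** Replace the latent columns of $N$ by those of $M$, and let $S$ be the support pattern of the result. By (9), it is a subpattern of $S^0$ that fits $A$.

Fitting gives $\rho_S(Y)\ge\rho_G(Y)$. Equation (4) gives the reverse inequality, since the latent sets of $S$ lie in the latent fans of $G$. By the claim, each $S^0_x$ is therefore closed in $G$. Since $e_x\in\langle S^0_x\rangle$, Lemma 2(2) gives $S_G(x)\subseteq S^0_x$.

The support pattern $S^*$ of $M$, with latent columns reordered, is thus a subpattern of $S^0$ that fits $A$. The claim gives $\delta(H)=\delta(S^*)\le\delta(G)$, and Theorem 3 gives $H\sim G$. Sequences of backward steps terminate because $\delta$ decreases. ∎

*Proof of Theorem 5(2).* Take the pair in §5. For $\ell>3$, add to both digraphs $\ell-3$ disjoint components, each a latent with two new observed sinks as children. Both digraphs are acyclic and irreducible.

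**Inclusion.** Up to scaling, a generic mixing matrix $A$ of $G$ has $a_x=e_x$ at sinks, and
$$a_q=\alpha_1e_{s_1}+\alpha_2e_{s_2},\qquad a_{c_i}=\beta_ia_q+\gamma_ie_z+\eta_ie_{r_i},\qquad a_y=e_y+\theta a_q .$$
Therefore
$$(\gamma_2\beta_1-\gamma_1\beta_2)\,a_q=\gamma_2(a_{c_1}-\eta_1e_{r_1})-\gamma_1(a_{c_2}-\eta_2e_{r_2}).$$
Each $a_v-j_v$ thus lies in the span of the columns of its children in $H$. These relations form a unit triangular solution $N\in\mathcal M(H)$ of $AN=J$, so $G\preceq H$.

For each latent of $H$, the columns of its children are independent and all occur in its relation. So every latent fan of $H$ is a minimal dependent set of columns of $A$. Also $\delta(H)-\delta(G)=13-9=4$, so $G\not\sim H$.

**The fans of $H$ are closed.** Consider a generic mixing matrix of $H$.

- The fan of $c_1$ spans the coordinate space of $s_1,s_2,z,r_1$. The columns $r_2,c_2,q,y$ have a nonzero $r_2$-coordinate. The case of $c_2$ is symmetric.
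- The fan of $q$ spans $e_{r_1},e_{r_2}$ and a generic plane in the coordinate space of $s_1,s_2,z$. This span contains none of the columns $s_1,s_2,z,y$.
- The fan of $y$ spans $e_y$ and $a_q$. Every other column has zero $y$-coordinate and is not proportional to $a_q$.

The fans of sinks and of the added latents are clearly closed.

By Theorem 3(c), any $H'-f$ with $H'\sim H$ is therefore, after reordering latent sets, a digraph of a proper subpattern $S$ of the fans of $H$.

**No proper subpattern suffices.** We show that no permutation $\pi$ satisfies
$$\rho_G(Z,\pi Y)\le\rho_S(Z,Y)\quad\text{for all }Y\text{ and all }Z\subseteq X\text{ with }|X\setminus Z|\le1. \tag{10}$$
This proves both assertions. If $H'-f$ generated a distribution faithful to $G$, then (10) would follow from Lemma 1 and (2). If $H$ were reachable from $G$, then (10) would hold just before the last edge addition, by (8) and monotonicity.

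Suppose (10) holds. By (1), $\rho_S(X\setminus\{v\},S_v)<|S_v|$. Hence, for every $v$, the columns $\pi S_v$ of $A$ are dependent modulo $j_v$. We determine $\pi$ in four steps.

1. For a sink $x$, we have $S_x=\{x\}$, so $a_{\pi(x)}$ is proportional to $e_x$. Thus $\pi(x)=x$.
2. No latent set of $S$ contains $y$, so (4) gives $\rho_S(V\setminus\{y\})=d-1$. By (10), column $\pi(y)$ is outside the span of the other columns of $A$. Every vertex except $y$ lies in a latent fan of $G$, so $\pi(y)=y$.
3. Modulo $e_y$, no column of $A$ vanishes, and only $a_q$ is proportional to $a_y$. Thus $S_y=\{y,q\}$ and $\pi(q)=q$.
4. Each remaining latent $l$ has only sinks as children in $H$, and $a_{\pi(l)}$ must lie in their span. Among the remaining columns, only $a_l$ does. Thus $\pi(l)=l$.

So $\pi$ is the identity. The latent fans of $H$ are minimal dependent sets in $A$, so $S_l=S_H(l)$ for every latent $l$. Then $S$ is not a proper subpattern, a contradiction. ∎

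*Proof of Theorem 6.* By Lemma 1, a pattern $S_v=\pi S_H(v)$ fits the faithful mixing matrix $A$ of $p$, say through $N$. Let $M^*$ be the sparse matrix from the proof of Theorem 2, and put $R=N^{-1}M^*$.

The rows of $R$ indexed by $X$ equal $AM^*=J$. As before, some permutation $\sigma$ fixing $X$ has $R_{v,\sigma v}\ne0$ for all $v$. For any single $v$, replacing column $v$ of $N$ by $m^*_{\sigma v}$ preserves $AN=J$. It multiplies the determinant by $R_{v,\sigma v}$, so it also preserves invertibility.

Since $H$ has more than $\delta(G)$ edges,
$$\sum_v|S_v|>\delta(G)+n\ge\sum_v|\operatorname{supp}m^*_{\sigma v}| .$$
For some $v$, the set $\operatorname{supp}m^*_{\sigma v}$ is therefore smaller than $S_v$, and it has at most $k+1$ elements. Substituting it gives a pattern that fits $A$, and hence a rewiring that generates $p$.

Each rewiring lowers the number of edges. Theorems 2 and 3 identify the endpoint. ∎

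*Proof of Proposition 1.* A closed set properly contained in $F$ has smaller rank, so it is processed before $F$. By Lemma 2(1) and induction, each latent closed fan is recorded with its multiplicity, and revisiting a set records nothing. By Lemma 2(2), $T_G(x)$ is the first closed set whose span contains $e_x$.

All closed fans have rank between 1 and $k$. So at most $n^k$ sets are examined, with $O(n)$ queries each. The output is a digraph of the pattern of $\bar G$, up to renaming. It is equivalent to $G$ by Lemma 2(3) and Theorem 3.

For the lower bound, let $G_0$ have $k$ observed sinks and $n-k$ latents, each pointing to all sinks. For a $k$-set $D$ of latents, obtain $G_D$ by letting one member of $D$ point instead to the other members. These digraphs are irreducible and have maximum fan rank $k$. Since $\delta(G_D)=\delta(G_0)-1$, we have $G_D\not\sim G_0$.

By Lemma 2(1), the only dependent closed set of rank below $k$ in $G_D$ is $D$, and $G_0$ has none. Their ranks therefore equal $\min(|Y|,k)$, except at $Y=D$ in $G_D$. By (3), the only query that distinguishes them is the submatrix with rows $X$ and columns $D$. On input $G_0$, a correct deterministic algorithm must make this query for every $D$. ∎

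## B Discussion

### B.1 Two Remarks on Inclusion

**The nature of (C3).** For generic $A$, we have $\dim\ker_{A^\pi}(Y)=|Y|-\rho_G(\pi Y)$, and the kernels for $Y$ and $Y'$ intersect in the kernel for $Y\cap Y'$. So (C3) reduces to path ranks when $|I|\le2$.

For larger sets, such sums can encode arbitrary binary matrices. Let a latent $c$ point to latents $q_1,\dots,q_r$, each with two observed children of its own. For $b\in\{0,1\}^r$, let $Y_b$ consist of $c$, the $q_j$ with $b_j=0$, and the children of the $q_j$ with $b_j=1$. Generically, $\ker_A(Y_b)$ is spanned by
$$m_c-\sum_jb_j\,\frac{M_{q_j,c}}{M_{q_j,q_j}}\,m_{q_j}.$$
The dimension of a sum of these kernels is the real rank of the corresponding vectors $(1,b)$.

**Inclusion is not transitive.** Take one latent $\lambda$ and observed $y,z_1,z_2,z_3$. Let $G$ have edges $y\to z_1$ and $\lambda\to z_2,z_3$. In both $H_1$ and $H_2$, let $\lambda\to z_1,z_2,z_3$. Let $y\to z_1,z_2,z_3$ in $H_1$ and $y\to\lambda,z_2,z_3$ in $H_2$.

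Then $G\preceq H_1$, and $H_1\sim H_2$ because their closed fans agree. But $G\not\preceq H_2$: condition (C1) fixes the three sinks and then fails at $y$. This is why a backward step explicitly requires that $p$ still be generated.

### B.2 Related Work

**Transversal matroids.** The count in Lemma 2(1) and the invariance in Lemma 2(3) are forms of classical facts about transversal matroids and their unique maximal presentations (Mason, 1972; Bondy, 1972; Ingleton and Piff, 1973). Toft (2025, Lemmas 2.4, 2.8 and 2.9) collects them. Marcott (2019) studies the subspaces spanned by vectors with prescribed supports, relating their locus to the matroid and its dimension to minimal presentations. Dai et al. (2026, Theorem 4) construct maximal equivalent digraphs.

We therefore regard condition (c) of Theorem 3 as a reformulation of known ideas. What we add is the comparison of *different* classes: the inclusion criterion, domination, condition (b), the hardness results, and the search theorems.

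**Proof ideas.** Theorem 6 adapts bijective basis exchange (Brualdi, 1969) and the greedy approach to sparse null bases (Coleman and Pothen, 1986). Encoding a graph in a matroid of small rank is a known route to isomorphism hardness (Mayhew, 2007). Theorem 4(1) carries it out within acyclic causal models.

**Sparsity and identifiability.** Adams et al. (2021) use edge minimality for acyclic models, and Cai and Hara (2026) estimate sparsest acyclic graphs with latent confounders. Theorems 2 and 3 justify sparsity with arbitrary latent structure and cycles, where the answer is an equivalence class. Boushehrian et al. (2026) study the complementary problem of identifying effects when a cyclic graph is known.
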